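# Minimum Rider Waiting in Meal Delivery over All Dispatch Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time that a rider loses at a restaurant has to be made up on the road. Weng and Yu studied this loss for one restaurant with Poisson orders of rate 1, an exponential kitchen of rate $\mu>1$, and riders dispatched at a rate of at most $\Lambda>1$. They minimized the mean rider wait over a two-parameter family of policies, given a bound $T$ on the mean extra order delay, and left general policies open. We treat all randomized, history-dependent policies in their model. For every $T$, we give an explicit formula for the optimum with error at most $1/(\mu-1)$, and an algorithm within the same distance of optimal that only counts orders placed and riders sent. As $T\to0$, the optimum is $(\ln(1/T)-\alpha\ln\ln(1/T))/\ln\zeta+O(1)$, with explicit constants that change form at $\mu=\Lambda$. In this limit, the optimum of Weng and Yu is too large by a constant factor if $\mu<\Lambda$, by an unbounded amount if $\mu=\Lambda$, and by at least a positive constant if $\mu>\Lambda$. In the last two cases our algorithm is optimal up to $o(1)$. Below an explicit value of $T$, restaurant data do not change the optimum.

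## I. INTRODUCTION

### A. Background

A meal delivery platform must decide whether riders wait for food or food waits for riders. Customers prefer the first, and riders pay for it with less time to deliver. Weng and Yu [1] posed this conflict as a labor-right protecting problem: minimize the mean waiting time of riders, subject to a guarantee on the mean waiting time of orders.

Their main theorem finds the best policy that sends riders at a constant rate until a fixed number are waiting. Such a policy ignores the orders that have been placed but not yet cooked, although these orders pass through the platform. The authors note that their problem is a constrained Markov decision process, and they leave the trade-off over its full policy space to future study. We address that question.

### B. Related work

Other studies of meal delivery examine order batching [2] and delayed assignment under uncertain preparation times [3]. We know of no result that improves on [1] in its own model.

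The closest technical work is in inventory theory, with riders as stock and uncooked orders as advance demand information. Gayon, Benjaafar and de Véricourt [4] show that a monotone state-dependent base-stock policy is optimal when announced orders fall due independently. Meijer, van Jaarsveld and de Kok [5] let demand leave an M/M/1 queue, as we do. Their supply is uncapacitated with a fixed lead time, so a myopic policy is optimal. Toktay and Wein [6] approximate a forecast-corrected base-stock level under limited capacity. Our algorithm is a randomized form of the order base-stock policy [7], [8]; without randomization, it produces the fork-join queue of [9]. What is new is its guarantee against all policies and the value of the optimum.

Qu and Varma [10] prove a logarithmic trade-off for a single queue with controlled arrivals. For the throughput objective, the base of their logarithm is the maximal arrival rate. We show that a slow kitchen changes this base. The new base is the reciprocal of a decay rate found by Kroese, Scheinhardt and Taylor [11] for uncontrolled tandem queues. Polynomial corrections like those in our Lemma 4 are known from Foley and McDonald [12].

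We also use standard tools: monotone value iteration [13], Lagrangian randomization [14], quadratic test functions [15], and reversibility of the M/M/1 queue [16].

### C. Contributions

All results concern the single-restaurant Markov model of [1].

- **The optimum over all policies.** Theorem 1 determines it within $1/(\mu-1)$, the mean time an order spends in the kitchen, for all $\mu,\Lambda>1$ and $T>0$. A counting algorithm comes within the same distance.
- **Sharp asymptotics for impatient customers.** Theorem 2 gives the optimum as $T\to0$, up to $O(1)$ in general and up to $o(1)$ if $\mu\ge\Lambda$. Corollary 1 measures the gain over [1, Theorem 1]. The limiting ratio can be arbitrarily close to two.
- **The value of restaurant data.** For a platform that sees its own orders and riders, the data are worth at most $1/(\mu-1)$, and nothing when $T$ is below an explicit threshold (Theorem 3).

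## II. MODEL SETTING

### A. The Meal-Delivery Process

Fix $\mu,\Lambda>1$ and put $\Sigma=1+\mu+\Lambda$. Let $Q_1$ be the number of orders in the kitchen, and $Q_2$ the number of prepared orders minus the number of waiting riders. The system starts empty, so
$$N=Q_1+Q_2$$
is the number of orders placed minus the number of riders sent.

A state is $x=(q,j)\in\mathbb Z_{\ge0}\times\mathbb Z$. Three independent Poisson clocks, of rates $1$, $\mu$ and $\Lambda$, drive arrivals, completions and riders:
$$\mathsf a x=(q+1,j),\qquad \mathsf c x=\begin{cases}(q-1,j+1),&q\ge1,\\ x,&q=0,\end{cases}\qquad \mathsf r x=(q,j-1).$$
Thus $Q_1$ is an M/M/1 queue under every policy.

### B. Information and Dispatch

A *policy* chooses a rate $u(t)\in[0,\Lambda]$ from the whole history before time $t$ and from independent randomness. A ring of the third clock brings a rider if an independent uniform mark is at most $u(t)/\Lambda$. Our lower bounds therefore allow full disclosure by the restaurant. Section V returns to partial disclosure.

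A *rule* is a policy whose rate is a function $u(x)$ of the current state. It is *stable* if it has a stationary law with finite first moments.

## III. DISPATCH PROBLEM AND ANALYSIS

### A. Problem Formulation

Write $j^\pm=\max(\pm j,0)$, and define
$$J_r=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^tQ_2(v)^-\,dv,\qquad J_o=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^tQ_2(v)^+\,dv .$$
In steady state, Little's law gives mean rider wait $J_r$ and mean order wait $\frac1{\mu-1}+J_o$. For a patience time $T>0$, the problem is
$$W^*(T)=\inf\{J_r:\ \text{policies with }J_o\le T\}.\tag{1}$$

The policies of [1, Theorem 1] use a rate $\lambda_0\in(1,\Lambda]$ when $Q_2>-d$, and rate $0$ otherwise, for an integer $d\ge0$. With $\rho=1/\lambda_0$, they satisfy [1, Lemma 3]
$$J_o=\frac{\rho^{d+1}}{1-\rho},\qquad J_r=d-\frac{\rho}{1-\rho}+J_o .\tag{2}$$
Let $W_0(T)$ be the optimum in this family. It is zero for $T\ge1/(\Lambda-1)$. Otherwise, by that theorem, it is attained by taking the least feasible $d$ and then the least feasible $\lambda_0$.

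### B. Model Analysis

Proofs are in the appendix.

**1) Monotone rules.** Write $(q,j)\preceq(q',j')$ if $j\le j'$ and $q+j\le q'+j'$. The maps $\mathsf a$ and $\mathsf r$ preserve this order. So does $\mathsf c$, which fixes $N$ and sends $j$ to $\min(j+1,N)$. A function or rule is *monotone* if it is nondecreasing for $\preceq$.

**Lemma 1.** *Let $u$ be a stable monotone rule with stationary law $\pi$.*

*(a) From any initial law with finite first moments, the state converges in law to $\pi$, and $(Q_2(t))_{t\ge0}$ is uniformly integrable. In particular, $J_r=\mathbb E_\pi Q_2^-$ and $J_o=\mathbb E_\pi Q_2^+$.*

*(b) $\operatorname{Cov}_\pi(Q_2,\mathbf 1\{Q_1>0\})\le0$.*

**Lemma 2.** *For every $T>0$, the infimum in (1) is attained by a stable monotone rule $u$ that takes at most one value other than $0$ and $\Lambda$. It can be chosen so that $u(0,0)=\Lambda$ or $u(0,-1)=0$.*

**2) Unused capacity.** Let $\mathbb P_x^\Lambda$ describe the system started at $x$ with $u\equiv\Lambda$. Define
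$$G(x)=(\Lambda-1)\int_0^\infty\mathbb P^\Lambda_x(Q_2(t)\ge1)\,dt,\qquad g(n)=G(0,-n)\quad(n\in\mathbb Z),$$
and extend $g$ to $\mathbb R$ by linear interpolation. Under $\mathbb P_x^\Lambda$, the process $N\ge Q_2$ is a random walk with negative drift. Hence $G$ is finite and grows at most linearly. Coupling with common clocks shows that $G$ is monotone, so
$$g(-j)\le G(q,j)\le g(-q-j).\tag{3}$$

Both waiting times are determined by the states in which dispatch capacity goes unused. Put
$$\kappa=\frac1{\mu-1}-\frac1{\Lambda-1}.$$

**Lemma 3.** *For a stable monotone rule, $\nu(x)=\pi(x)\frac{\Lambda-u(x)}{\Lambda-1}$ is a probability law, and*
$$J_o=\mathbb E_\nu G,\qquad J_r=J_o-\mathbb E_\nu N+\kappa,\qquad \mathbb E_\nu Q_1\le\frac1{\mu-1}.\tag{4}$$

**3) The function $g$.** Let
$$\Delta(s)=(\Sigma-\Lambda/s)^2-4\mu s .$$
The cubic $s^2\Delta(s)$ has signs $+,-,+,-$ at $0,\ \Lambda/\Sigma,\ 1,\ \infty$. It therefore has simple zeros $0<s_1<\Lambda/\Sigma<s_2<1<s_3$. Since $\Delta(\Lambda)=(\mu-\Lambda)^2$, we have $s_3\ge\Lambda$, with equality exactly when $\mu=\Lambda$. Since $\Delta(\Lambda/\mu)=(\Lambda-1)^2$, we also have $s_2<\Lambda/\mu<s_3$. Set
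$$\chi=\frac{(\mu-\Lambda)^+}{\mu-1},\qquad m(s)=\frac{(\Lambda-1)\,s\sqrt{-\Delta(s)}}{2\pi|s-1|(\mu s-\Lambda)(s-\Lambda)} .$$
The function $m$ is positive on $(s_1,s_2)\cup(s_3,\infty)$. Finally, let
$$(\zeta,\alpha)=\begin{cases}(\Lambda,\,0),&\mu>\Lambda,\\ (\Lambda,\,1/2),&\mu=\Lambda,\\ (s_3,\,3/2),&\mu<\Lambda.\end{cases}$$

**Lemma 4.** *For integers $n$,*
$$g(n)=\frac{\chi\,\Lambda^{-n}}{\Lambda-1}+\int_{s_3}^\infty\frac{m(s)}{s-1}\,s^{-n}\,ds\qquad(n\ge0),\tag{5}$$
$$g(n-1)-g(n)=1-\int_{s_1}^{s_2}m(s)\,s^{-n}\,ds\qquad(n\le0).\tag{6}$$
*The function $g$ is a convex decreasing bijection from $\mathbb R$ to $(0,\infty)$, with slopes in $[-1,0)$. As $n\to\infty$, $g(n)\sim Cn^{-\alpha}\zeta^{-n}$ for some $C>0$.*

## IV. LABOR-RIGHT PROTECTING ALGORITHM

### A. The Algorithm and Its Guarantee

**Algorithm 1 (Order-Counting Dispatch).** The inputs are $T$, $\mu$ and $\Lambda$.

- Compute $g^{-1}(T)$ from (5) and (6), and write it as $d+p$ with $d\in\mathbb Z$ and $0\le p<1$.
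- Track $N$, the number of orders placed minus the number of riders sent.
- Dispatch at rate $\Lambda$ if $N>-d$, at rate $\lambda=\dfrac{p\Lambda}{p+(1-p)\Lambda}$ if $N=-d$, and at rate $0$ if $N<-d$.

Let $W_1(T)$ be its mean rider wait.

**Theorem 1.** *For all $\mu,\Lambda>1$ and $T>0$, Algorithm 1 satisfies $J_o\le T$, and*
$$L(T)\le W^*(T)\le W_1(T)\le L(T)+\frac1{\mu-1},\qquad\text{where } L(T)=T+g^{-1}(T)-\frac1{\Lambda-1}.$$

Here is the idea. By (3) and (4), the order delay lies between the $\nu$-averages of $g(-Q_2)$ and $g(-N)$. Algorithm 1 leaves capacity unused at only two adjacent values of $N$, which makes the second average equal to $T$. For an optimal rule, Jensen's inequality bounds the first average from below. The two arguments of $g$ differ by $Q_1$, whose $\nu$-mean is at most $1/(\mu-1)$.

### B. Impatient Customers

In this subsection, $\mu$ and $\Lambda$ are fixed and $T\to0$. Error terms may depend on $\mu$ and $\Lambda$.

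**Theorem 2.** *(a) Both $W^*(T)$ and $W_1(T)$ equal*
$$\frac{\ln(1/T)-\alpha\ln\ln(1/T)}{\ln\zeta}+O(1).$$
*(b) If $\mu\ge\Lambda$, both equal $g^{-1}(T)+\kappa+o(1)$.*

**Corollary 1 (Gain over fixed buffers).** *The following hold for $W=W^*$ and for $W=W_1$.*

*(a) If $\mu<\Lambda$, then $W_0(T)/W(T)\to\ln s_3/\ln\Lambda\in(1,2)$. For fixed $\mu$, this limit tends to $2$ as $\Lambda\to\infty$.*

*(b) If $\mu=\Lambda$, then $W_0(T)-W(T)=\dfrac{\ln\ln(1/T)}{2\ln\Lambda}+O(1)$.*

*(c) If $\mu>\Lambda$, then*
$$\liminf_{T\to0}\,\bigl(W_0(T)-W(T)\bigr)\ge\frac1{\Lambda-1}\ln\frac{\mu-1}{\mu-\Lambda}-\frac1{\mu-1}>0 .$$

**Remark 1.** Algorithm 1 does not beat fixed buffers for every $T$. For example, $W_0(T)=0$ when $T\ge1/(\Lambda-1)$. The guarantee of Theorem 1 still holds there.

## V. OBLIGATIONS OF THE STAKEHOLDERS

In [1], the restaurant chooses $M\in\{0,1,\dots,\infty\}$ and reveals $(Q_2-M)^+$. Let $W^*_M(T)$ be the optimum when the platform sees only this signal, the orders placed, the riders sent, and the number of waiting riders.

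**Theorem 3 (Value of restaurant data).** *For every $M$ and $T>0$,*
$$0\le W^*_M(T)-W^*(T)\le\frac1{\mu-1}.$$
*If $T<g\bigl(\frac{\mu}{\mu-1}\bigr)$, the optimal rule of Lemma 2 needs no restaurant data, and $W^*_M(T)=W^*(T)$ for every $M$.*

This is consistent with [1, Theorem 2], where data improve a given policy within a restricted class. Under a tight guarantee, a platform that uses its own records can reach the optimum without the restaurant's help.

Customers still have a role. The bound $J_r\ge L(T)$ holds for every feasible policy, even with full disclosure, and $L(T)\to\infty$ as $T\to0$. So the conflict between riders and customers, shown for fixed buffers in [1, Theorem 3], cannot be removed by better dispatch.

## VI. NUMERICAL CASE

Take $\mu=\Lambda=3/2$, as in [1]. Then $\kappa=\chi=0$, $s_3=3/2$, and
$$\frac{m(s)}{s-1}=\frac{\sqrt{6s^2-7s+3/2}}{6\pi(s-1)^3\sqrt{s-3/2}}\le\frac{9\sqrt2}{2\pi s^2\sqrt{s-3/2}}\qquad(s>3/2).$$
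The inequality uses $6s^2-7s+3/2\le18(s-1)^2$ and $s-1\ge s/3$. Inserting it in (5) and evaluating a beta integral gives
$$g(n)\le2\sqrt3\,\Bigl(\frac23\Bigr)^n\binom{2n+2}{n+1}4^{-n-1}\qquad(n\ge0).$$
Linear interpolation and the bound $W_1(T)\le T+g^{-1}(T)$ give the following values, for the three patience times used in [1].

| $T$ | $W_0(T)$, from (2) | $W_1(T)$ is at most | Saving is at least |
|---|---|---|---|
| 0.10 | 5.96 | 5.18 | 13% |
| 0.05 | 7.87 | 6.63 | 15% |
| 0.01 | 11.87 | 10.04 | 15% |

For a slow kitchen, take $\mu=1.21$ and $\Lambda=2.92$. Then $s_3=4$, and $W_0/W_1\to\ln4/\ln2.92\approx1.29$ as $T\to0$.

## VII. CONCLUSIONS

In the model of Weng and Yu, we found the least rider wait over all policies to within one mean kitchen time. Counting orders and riders achieves this accuracy, and it beats every fixed buffer when customers are sufficiently impatient. Two questions remain open: the exact $O(1)$ term when $\mu<\Lambda$, and the case of non-exponential preparation times.

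## REFERENCES

[1] W. Weng and Y. Yu, "Labor-right protecting dispatch of meal delivery platforms," arXiv:2109.14156, 2021.

[2] M. Chen and M. Hu, "Courier dispatch in on-demand delivery," *Management Science*, 2024.

[3] Y. Zhao, F. Papier, and C.-P. Teo, "Market thickness in online food delivery platforms: The impact of food processing times," *Manufacturing & Service Operations Management*, 2024.

[4] J.-P. Gayon, S. Benjaafar, and F. de Véricourt, "Using imperfect advance demand information in production-inventory systems with multiple customer classes," *Manufacturing & Service Operations Management*, vol. 11, 2009.

[5] M. S. Meijer, W. van Jaarsveld, and A. G. de Kok, "Synchronization in a two-supplier assembly system: Combining a fixed lead-time module with capacitated make-to-order production," arXiv:2105.08991, 2021.

[6] L. B. Toktay and L. M. Wein, "Analysis of a forecasting-production-inventory system with stationary demand," *Management Science*, vol. 47, 2001.

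[7] J. A. Buzacott and J. G. Shanthikumar, "Safety stock versus safety time in MRP controlled production systems," *Management Science*, vol. 40, 1994.

[8] F. Karaesmen, J. A. Buzacott, and Y. Dallery, "Integrating advance order information in make-to-stock production systems," *IIE Transactions*, vol. 34, 2002.

[9] L. Flatto and S. Hahn, "Two parallel queues created by arrivals with two demands I," *SIAM Journal on Applied Mathematics*, vol. 44, 1984.

[10] T. Qu and S. M. Varma, "Efficiency-reward trade-off in queues with dynamic arrivals," arXiv:2602.00351, 2026.

[11] D. P. Kroese, W. R. W. Scheinhardt, and P. G. Taylor, "Spectral properties of the tandem Jackson network, seen as a quasi-birth-and-death process," *Annals of Applied Probability*, vol. 14, 2004.

[12] R. D. Foley and D. R. McDonald, "Bridges and networks: Exact asymptotics," *Annals of Applied Probability*, vol. 15, 2005.

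[13] M. H. Veatch and L. M. Wein, "Monotone control of queueing networks," *Queueing Systems*, vol. 12, 1992.

[14] F. J. Beutler and K. W. Ross, "Optimal policies for controlled Markov chains with a constraint," *Journal of Mathematical Analysis and Applications*, vol. 112, 1985.

[15] S. Kumar and P. R. Kumar, "Performance bounds for queueing networks and scheduling policies," *IEEE Transactions on Automatic Control*, vol. 39, 1994.

[16] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

[17] M. L. Puterman, *Markov Decision Processes*. Wiley, 1994.

## APPENDIX

Write
$$\nabla f(x)=f(x)-f(\mathsf rx),\qquad \mathcal Lf(x)=f(\mathsf ax)+\mu f(\mathsf cx)+\Lambda f(\mathsf rx)-\Sigma f(x).$$
A rule $u$ has generator $\mathcal L_u=\mathcal L+(\Lambda-u)\nabla$. If $u$ is stable and the one-step increments of $f$ grow at most linearly, then
$$\mathbb E_\pi\bigl[\mathcal Lf+(\Lambda-u)\nabla f\bigr]=0.\tag{7}$$
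For bounded $f$ this follows from the balance equations. In general, truncate $f$ at $\pm K$, which does not enlarge its increments, and use dominated convergence. Taking $f=N$ gives $\mathbb E_\pi u=1$.

### A. Proof of Lemma 1

(a) Since $\mathbb E_\pi u=1$, some state has $u>0$. Let $j_0$ be its value of $N$. By monotonicity, $u(0,j)>0$ for all $j\ge j_0$. From any state, arrivals and completions can lead to such a state $(0,j)$, and riders can then lead to $x_*=(0,j_0)$. So the class of $x_*$ is the only closed class. It carries $\pi$ and is positive recurrent.

Run the given process $X$ and a stationary copy $X'$ with the same clocks and marks. Their kitchens agree once the longer one has emptied, which takes a time of finite mean. Before then, $|Q_2-Q_2'|$ grows by at most one per ring. Afterwards it cannot grow, because the copy with larger $Q_2$ receives every rider that the other receives. By Wald's identity, $\sup_t|Q_2(t)-Q_2'(t)|$ is integrable. This gives uniform integrability.

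Since $X'$ returns to $x_*$ infinitely often, $X$ visits some state infinitely often. Hence $X$ almost surely enters the closed class, and it converges in law to $\pi$.

(b) Start with a stationary kitchen and $Q_2(0)=0$, and fix $t$. By reversibility, $v\mapsto Q_1(t-v)$ is again an M/M/1 path. Construct it from $Q_1(t)$ and two independent clocks of rates $1$ and $\mu$. Its upward jumps are the rings of the rate-1 clock, and these are the completion times of the forward process.

Condition on these two clocks and on the marked rider clock, all of which are independent of $Q_1(t)$. Increasing $Q_1(t)$ then weakly raises the whole kitchen path and leaves the completion times unchanged. It therefore weakly lowers the whole path of $Q_2$. Indeed, whenever the two versions of $Q_2$ are equal, the version with the longer kitchen receives every rider that the other receives.

Thus $\mathbb E[Q_2(t)\mid Q_1(t)=q]$ is nonincreasing in $q$, and $\operatorname{Cov}(Q_2(t),\mathbf 1\{Q_1(t)>0\})\le0$. Let $t\to\infty$ and use (a). ∎

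### B. Proof of Lemma 2

**1) The discounted problem.** For $\delta>0$, let
$$J_o^\delta=\delta\,\mathbb E\int_0^\infty e^{-\delta t}Q_2(t)^+dt,$$
and define $J_r^\delta$ likewise. For $\beta\in[0,1]$, minimizing $\beta J_o^\delta+(1-\beta)J_r^\delta$ leads to the Bellman equation
$$(\Sigma+\delta)V(x)=\beta j^++(1-\beta)j^-+V(\mathsf ax)+\mu V(\mathsf cx)+\Lambda\min\{V(x),V(\mathsf rx)\}.$$
Its operator is a contraction in the supremum norm weighted by $K+q+|j|$, for large $K$. So value iteration from zero converges, and $V$ is continuous in $\beta$. Moreover, any rule that randomizes only among minimizers is optimal among all policies [17, Sections 6.10 and 11.5].

Since $\mathsf r$ commutes with $\mathsf a$ and $\mathsf c$, the function $w=w_\beta=\nabla V$ satisfies
$$(\Sigma+\delta)w(x)=\beta-\mathbf 1\{j\le0\}+w(\mathsf ax)+\mu w(\mathsf cx)+\Lambda\max\{w(\mathsf rx),0\}+\Lambda\min\{w(x),0\}.\tag{8}$$
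The same recursion links successive value iterates, and its right side is nondecreasing in $w$. Induction shows that $w_\beta$ is monotone in $x$, that it is nondecreasing in $\beta$, and that $w_0\le0\le w_1$. By (8), it is then strictly increasing in $\beta$.

Hence each state $x$ has a unique $\iota(x)\in[0,1]$ with $w_{\iota(x)}(x)=0$, and $-\iota$ is monotone. For each $p\in[0,1]$, the monotone rule
$$u_{\beta,p}=\Lambda\bigl(\mathbf 1\{\iota<\beta\}+p\,\mathbf 1\{\iota=\beta\}\bigr)$$
is optimal for the weight $\beta$.

Put $e=\nabla w\ge0$. Subtracting (8) at $\mathsf rx$ from (8) at $x$ gives
$$(\Sigma+\delta)e(x)\ge\mathbf 1\{j=1\}+e(\mathsf ax)+\mu e(\mathsf cx).$$
So $e(0,1)$, $e(1,0)$ and $e(0,0)$ are positive in turn. Thus $w(0,-1)<w(0,0)$, and each $u=u_{\beta,p}$ satisfies
$$u(0,0)=\Lambda\quad\text{or}\quad u(0,-1)=0.\tag{9}$$

**2) Meeting the constraint.** Note that $u_{0,0}\equiv0$, and that $u_{1,1}\equiv\Lambda$ minimizes $J_o^\delta$. Suppose that a policy $\sigma$ and a number $a$ satisfy $J_o^\delta(\sigma)<a<J_o^\delta(u_{0,0})$. Set
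$$\beta=\sup\{\beta':J_o^\delta(u_{\beta',0})\ge a\}.$$
The rules $u_{\beta',0}$ converge pointwise to $u_{\beta,0}$ as $\beta'\uparrow\beta$, and to $u_{\beta,1}$ as $\beta'\downarrow\beta$. By dominated convergence, $J_o^\delta$ is continuous under pointwise convergence of rules. Therefore $J_o^\delta(u_{\beta,0})\ge a\ge J_o^\delta(u_{\beta,1})$, and some $p$ gives $J_o^\delta(u_{\beta,p})=a$. Optimality yields
$$\beta a+(1-\beta)J_r^\delta(u_{\beta,p})\le\beta J_o^\delta(\sigma)+(1-\beta)J_r^\delta(\sigma).$$
This forces $\beta<1$ and $J_r^\delta(u_{\beta,p})\le J_r^\delta(\sigma)$.

**3) Removing the discount.** By (2), $W^*=W^*(T)$ is finite. Take feasible policies $\sigma_k$ with $J_r<W^*+1/k$. As $\delta\to0$, the upper limit of a discounted average is at most the upper time average, and $J_o^\delta(u_{0,0})\to\infty$. Step 2 thus provides discount rates $\delta_k\to0$ and rules $u_k$, with parameters $(\beta_k,p_k)$, such that
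$$J_o^{\delta_k}(u_k)=T+1/k,\qquad J_r^{\delta_k}(u_k)\le W^*+1/k .$$

Their normalized discounted occupation laws $\pi_k$ have bounded first moments. For bounded $f$,
$$\mathbb E_{\pi_k}\mathcal L_{u_k}f=\delta_k\bigl(\mathbb E_{\pi_k}f-f(0,0)\bigr).$$
Along a subsequence, $p_k\to p$, $u_k\to u$ pointwise, and $\pi_k\to\pi$ in total variation. The rule $u$ is monotone, takes values in $\{0,p\Lambda,\Lambda\}$, satisfies (9), and has stationary law $\pi$. By Fatou's lemma it is stable, with $\mathbb E_\pi Q_2^+\le T$ and $\mathbb E_\pi Q_2^-\le W^*$. Lemma 1(a) completes the proof. ∎

### C. Proof of Lemma 3

Since $\mathbb E_\pi u=1$, $\nu$ is a probability law, and (7) reads
$$\mathbb E_\pi\mathcal Lf+(\Lambda-1)\mathbb E_\nu\nabla f=0.$$

First take $f(x)=\mathbb E_x^\Lambda\int_0^\infty Q_2(t)^+dt$. This function is finite and monotone, with $\mathcal Lf=-j^+$ and $(\Lambda-1)\nabla f=G$. Both $\mathsf ax$ and $\mathsf cx$ lie between $x$ and $(q,j+1)$. So the increments of $f$ are at most $G(q,j+1)/(\Lambda-1)$, which grows at most linearly. We obtain $J_o=\mathbb E_\nu G$.

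Next take $f=N(N+1)/2$. Then $\mathcal Lf=1-(\Lambda-1)N$ and $\nabla f=N$, so
$$\mathbb E_\nu N=\mathbb E_\pi N-\frac1{\Lambda-1}.\tag{10}$$
Since $\mathbb E_\pi N=\frac1{\mu-1}+J_o-J_r$, this is the second identity.

Finally take $f=j(j+1)/2$. Then $\mathcal Lf=\mu\mathbf 1\{q>0\}(j+1)-\Lambda j$ and $\nabla f=j$. Using $\pi(Q_1>0)=1/\mu$ and Lemma 1(b),
$$\mathbb E_\nu Q_2=\mathbb E_\pi Q_2-\frac{1+\mu\operatorname{Cov}_\pi(Q_2,\mathbf 1\{Q_1>0\})}{\Lambda-1}\ge\mathbb E_\pi Q_2-\frac1{\Lambda-1}.$$
Subtracting this from (10) gives $\mathbb E_\nu Q_1\le\mathbb E_\pi Q_1=1/(\mu-1)$. ∎

### D. Proof of Lemma 4

**1) The generating function.** Let $\Gamma(n)=\int_0^\infty\mathbb P^\Lambda_{(0,0)}(Q_2(t)=n)\,dt$, so that
$$g(n)=(\Lambda-1)\sum_{k>n}\Gamma(k).$$
Fix $1<s<\Lambda$ and put $h=\Lambda(1-1/s)$, so that $h>s-1$. Let $D_q(t)$ count the completions by time $t$ of a kitchen that starts with $q$ orders, and set
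$$F_q=\int_0^\infty e^{-ht}\,\mathbb E s^{D_q(t)}dt .$$
Then $F_0=\sum_{n\in\mathbb Z}\Gamma(n)s^n$. Since $D_q(t)$ is at most $q$ plus the number of arrivals, $F_q\le s^q/(h-s+1)$. First-step analysis gives
$$(h+1)F_0=1+F_1,\qquad (h+1+\mu)F_q=1+F_{q+1}+\mu sF_{q-1}\quad(q\ge1).$$

Let $y_-<y$ be the roots of $P(v)=v^2-(h+1+\mu)v+\mu s$. As $P(s)=s(s-1-h)<0$, we have $y_-<s<y$. The differences $F_{q+1}-F_q$ solve the homogeneous recursion and are $O(s^q)$, so they are proportional to $y_-^q$. The equations for $q=0$ and $q=1$ now give
$$(h+\mu-\mu s)F_0+(y-1)(hF_0-1)=1.$$
Using $P(y)=0$, we conclude that
$$\sum_{n\in\mathbb Z}\Gamma(n)s^n=\Phi(s):=\frac{y}{(y-1)(y-\mu)},\qquad y=\frac{\Sigma-\Lambda/s+\sqrt{\Delta(s)}}2 .$$

**2) Continuation.** With principal square roots, put
$$\sqrt{\Delta(s)}=2\sqrt\mu\,\sqrt{s_3-s}\;\frac{s-s_2}{s}\sqrt{\frac{s-s_1}{s-s_2}} .$$
This extends $\Phi$ meromorphically to the plane cut along $[s_1,s_2]$ and $[s_3,\infty)$. The Laurent series above equals $\Phi$ on $1<|s|<\Lambda$. Near zero, $y\sim-\Lambda/s$, so $\Phi$ is analytic there and $\Phi(0)=0$. At infinity, $\Phi=O(|s|^{-1/2})$.

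A pole requires $y\in\{1,\mu\}$. We have
$$P(1)=\frac{(s-1)(\mu s-\Lambda)}s,\qquad P(\mu)=\frac{\mu(s-1)(s-\Lambda)}s .$$
At $s=1,\ \Lambda/\mu,\ \Lambda$, the value of $y$ is $\mu,\ \Lambda,\ \max(\mu,\Lambda)$, respectively. So the only poles in the cut plane are $s=1$ and, if $\mu>\Lambda$, $s=\Lambda$. From $P(\mu)=(\mu-y)(\mu-y_-)$, they are simple, with residues $1/(\Lambda-1)$ and $-\Lambda\chi/(\Lambda-1)$. Near the ends of the cuts $\Phi$ is bounded, except that $\Phi=O(|s-s_3|^{-1/2})$ when $\mu=\Lambda$.

On the upper side of the cuts, $y_-=\bar y$. There, $\operatorname{Im}y=\frac12\sqrt{-\Delta}$ on $(s_1,s_2)$ and $\operatorname{Im}y=-\frac12\sqrt{-\Delta}$ on $(s_3,\infty)$. Also,
$$\frac1\Phi=y+\frac{\bar y}s-1-\mu,\qquad|\Phi|^2=\frac{\mu s}{P(1)P(\mu)} .$$
Hence, on the upper side of both cuts,
$$\operatorname{Im}\Phi=\frac12\Bigl|1-\frac1s\Bigr|\sqrt{-\Delta}\;|\Phi|^2=\frac{\pi s\,m(s)}{\Lambda-1}.$$

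**3) Inversion.** Write $\Gamma(n)=\frac1{2\pi i}\oint\Phi(s)s^{-n-1}ds$, over a circle of radius in $(1,\Lambda)$. For $n\ge0$, expanding the circle to infinity gives
$$(\Lambda-1)\Gamma(n)=\chi\Lambda^{-n}+\int_{s_3}^\infty m(s)s^{-n}ds .$$
For $n\le0$, the integrand is analytic at zero, and contracting the circle gives
$$(\Lambda-1)\Gamma(n)=1-\int_{s_1}^{s_2}m(s)s^{-n}ds .$$
These formulas yield (5) and (6). Both right sides decrease in $n$, and both formulas hold at $n=0$. So $g(n-1)-g(n)=(\Lambda-1)\Gamma(n)$ decreases on $\mathbb Z$ from the limit $1$ to the limit $0$. This proves the claims about the shape of $g$.

As $s\downarrow s_3$, $m(s)$ is asymptotic to a positive multiple of $(s-s_3)^{1/2}$ if $\mu\ne\Lambda$, and of $(s-s_3)^{-1/2}$ if $\mu=\Lambda$. By Watson's lemma, the integral in (5) is asymptotic to a positive multiple of $n^{-3/2}s_3^{-n}$ or $n^{-1/2}s_3^{-n}$, respectively. The first term of (5) vanishes if $\mu\le\Lambda$ and dominates if $\mu>\Lambda$. ∎

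### E. Proof of Theorem 1

Algorithm 1 is a monotone rule. Under it, $N$ is a birth-death process with drift $1-\Lambda$ above $-d$ and no downward jumps from states below $-d$. So $\mathbb E|N(t)|$ and $\mathbb EQ_1(t)$ stay bounded. Any limit of the time-averaged laws is stationary with finite first moments, so the rule is stable.

In steady state, $N\ge-d-1$ and $\pi(N=-d-1)=\lambda\,\pi(N=-d)$. Thus $\nu$ is supported on $N\in\{-d-1,-d\}$, with masses in the ratio
$$\Lambda\lambda:(\Lambda-\lambda)=p:(1-p).$$
By (3) and (4),
$$J_o\le p\,g(d+1)+(1-p)\,g(d)=T,\qquad J_r=J_o+d+p+\kappa\le L(T)+\frac1{\mu-1}.$$

For the lower bound, take the optimal rule of Lemma 2. By (3), Jensen's inequality and (4),
$$J_o\ge\mathbb E_\nu\, g(Q_1-N)\ge g\Bigl(\frac1{\mu-1}-\mathbb E_\nu N\Bigr)=g\Bigl(J_r-J_o+\frac1{\Lambda-1}\Bigr).\tag{11}$$
Hence $J_r\ge J_o+g^{-1}(J_o)-\frac1{\Lambda-1}=L(J_o)$. The slopes of $g$ lie in $[-1,0)$, so $L$ is nonincreasing. Since $J_o\le T$, we get $W^*(T)\ge L(T)$. ∎

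### F. Proof of Theorem 2

(a) Put $z=g^{-1}(T)$. Lemma 4 gives $\ln(1/T)=z\ln\zeta+\alpha\ln z+O(1)$. Therefore $\ln z=\ln\ln(1/T)+O(1)$, and the claim follows from Theorem 1.

(b) Theorem 1 gives the upper bound. For the lower bound, we first show that $G$ asymptotically depends only on $N$. Put $G_q(n)=G(q,-n-q)$ and $G_{-1}=G_0$. Since $\mathcal LG=0$ on $\{j\le0\}$,
$$G_{q+1}(n-1)=\Sigma\, G_q(n)-\mu G_{q-1}(n)-\Lambda G_q(n+1)\qquad(q,n\ge0).$$
When $\mu\ge\Lambda$, Lemma 4 gives $g(n+1)/g(n)\to1/\Lambda$. If $G_q\sim g$ and $G_{q-1}\sim g$, the right side is asymptotic to
$$(\Sigma-\mu-1)g(n)=\Lambda g(n)\sim g(n-1).$$
By induction, $G_q(n)/g(n)\to1$ for every fixed $q$.

Fix $\varepsilon>0$ and $K\ge1$. Choose $n_0$ such that $G_q(n)\ge e^{-\varepsilon}g(n)$ for $q\le K$ and $n\ge n_0$. Take the optimal rule of Lemma 2, and set
$$B=\{Q_1\le K,\ -N\ge n_0\},\qquad Y=-N+Q_1\mathbf 1_{B^c}.$$
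Then $G\ge e^{-\varepsilon}g(Y)$ on $B$ by the choice of $n_0$, and off $B$ by (3). Jensen's inequality gives $\mathbb E_\nu Y\ge g^{-1}(e^\varepsilon T)$.

By (5), $g(n+1)\le g(n)/\Lambda$ for $n\ge0$, so $-(\ln g)'\ge1-1/\Lambda$ almost everywhere on $[0,\infty)$. For small $T$, it follows that
$$\mathbb E_\nu Y\ge g^{-1}(T)-\frac{\Lambda\varepsilon}{\Lambda-1}.$$

On $\{Q_1\le K,\ -N<n_0\}$, (3) gives $G\ge g(n_0+K)$. Markov's inequality and the bound $\nu\le\frac{\Lambda}{\Lambda-1}\pi$ therefore give
$$\mathbb E_\nu[Q_1\mathbf 1_{B^c}]\le\frac{KT}{g(n_0+K)}+\frac{\Lambda}{\Lambda-1}\,\mathbb E_\pi[Q_1\mathbf 1\{Q_1>K\}].$$
The last expectation does not depend on $T$, since $Q_1$ has the same geometric law under every stable rule. By (4),
$$W^*(T)\ge\mathbb E_\nu Y-\mathbb E_\nu[Q_1\mathbf 1_{B^c}]+\kappa.$$
Let $T\to0$, and then $K\to\infty$ and $\varepsilon\to0$. We obtain $\liminf_{T\to0}\bigl(W^*(T)-g^{-1}(T)\bigr)\ge\kappa$. ∎

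### G. Proof of Corollary 1

Let $g_\infty$ be the linear interpolation of $n\mapsto\Lambda^{-n}/(\Lambda-1)$ on $[0,\infty)$. By (5), $g\ge\chi g_\infty$ there. By (2), $W_0$ does not depend on $\mu$. We may therefore let $\mu\to\infty$, so that $\chi\to1$, in the inequality $W_0\ge L$. This gives
$$W_0(T)\ge T+g_\infty^{-1}(T)-\frac1{\Lambda-1}\qquad\Bigl(T<\frac1{\Lambda-1}\Bigr).\tag{12}$$
Taking $\lambda_0=\Lambda$ and the least feasible $d$ in (2) gives an upper bound within a constant of (12). So $W_0(T)=\ln(1/T)/\ln\Lambda+O(1)$. Together with Theorem 2(a), this proves (b) and the limit in (a).

Suppose that $\mu<\Lambda$. Then $s_3>\Lambda$. Also,
$$2\Lambda\sqrt\mu-\mu\ge2\Lambda-1>1+\Lambda-1/\Lambda,$$
so $\Delta(\Lambda^2)<0$ and $s_3<\Lambda^2$. Finally, $2\sqrt{\mu s_3}=\Sigma-\Lambda/s_3\ge\Lambda$ gives $s_3\ge\Lambda^2/(4\mu)$. This completes (a).

Suppose that $\mu>\Lambda$. Then $g\sim\chi g_\infty$. Since $1-1/\Lambda\le-(\ln g_\infty)'\le\Lambda-1$ almost everywhere,
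$$g^{-1}(T)=g_\infty^{-1}(T/\chi)+o(1)\le g_\infty^{-1}(T)-\frac{\ln(1/\chi)}{\Lambda-1}+o(1).$$
Combining this with (12) and Theorem 2(b) gives the bound in (c). It is positive because $\ln(1/\chi)>1-\chi=(\Lambda-1)/(\mu-1)$. ∎

### H. Proof of Theorem 3

Algorithm 1 is available for every $M$, so the first claim follows from Theorem 1.

Let $u$ be the rule of Lemma 2, and suppose that $u(0,-1)=0$. By monotonicity, $u=0$ whenever $N\le-1$, so $N\ge-1$ at all times. Then (11) gives $T\ge J_o\ge g\bigl(\frac{\mu}{\mu-1}\bigr)$.

For smaller $T$, we must therefore have $u(0,0)=\Lambda$, and hence $u=\Lambda$ whenever $Q_2\ge0$. So the platform dispatches at full rate when no rider is waiting. When $k\ge1$ riders are waiting, it knows that the state is $(N+k,-k)$. In neither case does it need the restaurant's signal. ∎
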